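# Exact Convex Recovery of Splines on Unknown Polyhedral Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study continuous-domain inverse problems, in any dimension, whose unknown is a spline on an unknown polyhedral partition. We regularize them with a hybrid dictionary made of the Green's functions of a continuum of mixed-derivative operators. With $M$ measurements, the resulting convex problem has a solution with at most $M$ polyhedral atoms. Our main result is that it recovers every compactly supported piecewise-constant function on a finite polyhedral partition, exactly and with Hölder stability, from finitely many Fourier coefficients or moments. The dictionary of degree one does the same for continuous piecewise-linear functions. Orientations, junctions, and amplitudes are arbitrary. The number of measurements depends on the partition, and we do not bound it in general. Components of different degrees are also separated exactly, provided that they share no facet hyperplane and that their weights are sufficiently far apart. We then consider shape-regular simplicial meshes with $K$ facets of size about $h$ in which nearby facets are uniformly non-coplanar. For these, a localized dictionary gives exact recovery, with high probability, from $O(K\log^2K\log(1/h))$ random Fourier samples. Without localization, the planar problem needs at least of order $1/h$ measurements to recover all triangles of size $h$.**

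***Index Terms*—Inverse problems, hybrid splines, exact recovery, polytopes, piecewise-linear functions, compressed sensing.**

## I. Introduction

In one dimension, the knots of a spline can be found by convex optimization. Two kinds of results make this precise. Representer theorems show that generalized total-variation (gTV) regularization produces splines with few knots [2]. Recovery theorems show that, once there are enough measurements, the spline produced is the one that generated the data [3], [4].

Debarre, Aziznejad, and Unser [1] extended the representer theorem to *hybrid splines*, which are sums of splines of different kinds. In constrained form, their problem is

$$\min_{f_1,f_2}\ \alpha_1\|\mathrm L_1f_1\|_{\mathcal M}+\alpha_2\|\mathrm L_2f_2\|_{\mathcal M}\quad\text{s.t.}\quad\|\boldsymbol\nu(f_1+f_2)-\mathbf y\|_2\le\varepsilon. \tag{1}$$

They observed that the bound on the number of knots does not grow with the number of operators. They gave no guarantee of recovery or of separation. The discrete theory of separation relies on restricted isometries and on incoherence between the dictionaries [5], and neither is assumed in (1).

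For images and volumes, the counterpart of a set of knots is a polyhedral partition. One would like a convex problem that has polyhedral splines as solutions and that finds the true partition from finite data. The observation of [1] suggests how to build one: since additional operators cost nothing in sparsity, we may use one operator for each shape of corner. We prove that this works in every dimension.

### A. Earlier Work on Multivariate Recovery

Isotropic total variation has a representer theorem, but its atoms are indicators of general simple sets, which have no finite parametrization [6], [7]. Its support-recovery theory concerns smooth shapes under a source condition [8]. Hessian total variation is used to promote continuous piecewise-linear (CPWL) functions, yet some of its extreme points are not CPWL [9].

Three convex approaches come closest to ours. Holler and Wirth [10] recover planar piecewise-constant images exactly by anisotropic total variation, with an explicit frequency cutoff. Their edges are parallel to the axes and satisfy a sign condition. Guillemet and Unser [11] penalize a mixed derivative and obtain axis-parallel polygons as extreme points. Bredies, Pock, and Wirth [12] proposed a convex relaxation of the number of vertices of planar level lines, for which we know of no recovery theorem.

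Structured low-rank completion recovers images whose edges are the zero set of a trigonometric polynomial, under an incoherence condition [13]. Algebraic methods recover a single polygon or a single convex polytope from few moments or Fourier samples [14]–[16]. For such shapes they need fewer samples than our bounds require, but they are not variational methods.

### B. Hybrid Dictionaries of Cones

Our contributions are the following.

- We construct a hybrid regularizer whose atoms are polyhedral splines, and give its representer theorem (Theorem 1).
- We prove that it recovers every compactly supported $\mathcal C^{k-1}$ spline of degree $k$ on a finite polyhedral partition from finitely many terms of any complete sequence of smooth measurements (Theorem 2). With suitable weights, it also separates components of different degrees that share no facet hyperplane.
- For regular meshes without nearly coplanar neighbors, a localized dictionary needs a number of random Fourier samples that is optimal up to logarithms (Theorem 3). The unlocalized planar dictionary cannot achieve this with any measurements (Proposition 3).

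To our knowledge, Theorem 2 is the first exact-recovery theorem for a convex problem that covers arbitrary polyhedral partitions, even in the plane.

Several ingredients are classical. Our regularizers are atomic norms [17], and our atoms are truncated powers [18]. Signed decompositions of polytopes into cones go back to Lawrence and Varchenko (see [19]). The localized dictionary is a continuous version of beamlets [20]. Dual certificates are the standard tool for off-the-grid recovery [3], [21]–[23]. Those works use certificates with nondegenerate peaks, which in general do not exist at the junctions of a partition. Our main technical contribution is the construction of degenerate ones.

### C. Outline

Section II defines the problem and states the representer theorem. Section III contains the recovery theorem. Section IV addresses the number of measurements. All proofs are in the Appendix.

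## II. Continuous-Domain Inverse Problem

### A. Definitions and Notations

We work in $\Omega=\Omega_d=(0,1)^d$ with the field of view $U=(1/8,7/8)^d$. We write $x=(x',x_d)$ and $\mathrm D=\partial/\partial x_d$. We fix $\phi_0\in\mathcal C_c^\infty((0,1/8))$ with unit integral. Then $\mathrm D^{-1}f$ denotes the primitive of $f$ in $x_d$ that satisfies the boundary condition $\int\phi_0(x_d)\,\mathrm D^{-1}f(x',x_d)\,\mathrm dx_d=0$.

A *frame* is a tuple $g=(\ell_1,\dots,\ell_d)$, where $\ell_i$ is an affine function of $(x_1,\dots,x_{i-1})$; in particular, $\ell_1$ is a constant. The norms $|g|$ and $|\ell_i|$ are the largest absolute values of the coefficients. A frame and a degree $k\ge0$ define a cone and an atom,

$$O_g=\{x:\ x_i>\ell_i(x_1,\dots,x_{i-1})\ \text{for all } i\},\qquad\rho_{k,g}=\mathrm D^{-k}\mathbb 1_{O_g}. \tag{2}$$

The apex of $O_g$ is the *knot* of the atom, and the graph of $\ell_d$ is its *facet hyperplane*. In the coordinates $y_i=x_i-\ell_i$, the operator $\partial_{y_1}\cdots\partial_{y_d}\mathrm D^k$ maps $\rho_{k,g}$ to a Dirac impulse at the knot. The atoms are thus the shifted Green's functions of a family of operators indexed by shears.

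*Definition 1 (Hybrid spline):* Let $\mathcal K$ be a finite set of degrees. A hybrid spline is a tuple $\mathbf s=(s_k)_{k\in\mathcal K}$ with

$$s_k=\sum_{j:\,k_j=k}a_j\,\rho_{k_j,g_j}, \tag{3}$$

where the finitely many pairs $(k_j,g_j)$ are distinct and the real amplitudes $a_j$ are nonzero. We write $s=\sum_ks_k$.

*Proposition 1:* Consider finitely many compact convex polytopes in $U$ with disjoint interiors. Let $s$ vanish outside their union and be a polynomial of degree at most $k$ inside each of them. If $k\ge1$, assume that $s\in\mathcal C^{k-1}(\mathbb R^d)$. Then $s$ is a finite linear combination of atoms $\rho_{k,g}$ with knots in $U$.

The proof is in Appendix A. The cases $k=0$ and $k=1$ are the piecewise-constant and the CPWL functions.

Let $\|\cdot\|_{(k)}$ be the gauge of the closed convex hull of $\{\pm\rho_{k,g}\}_g$ in $L_1(\Omega)$. With $n=\max\mathcal K$ and a parameter $\gamma\ge1$, the hybrid regularizer of $\mathbf f=(f_k)_{k\in\mathcal K}$ is

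$$\mathcal R(\mathbf f)=\sum_{k\in\mathcal K}\alpha_k\|f_k\|_{(k)},\qquad\alpha_k=\gamma^{(n+1-k)^2}. \tag{4}$$

Given $\boldsymbol\nu(f)=(\langle f,\nu_1\rangle,\dots,\langle f,\nu_M\rangle)$, we study

$$\min_{\mathbf f}\ \mathcal R(\mathbf f)\quad\text{s.t.}\quad\Big\|\boldsymbol\nu\Big(\sum_kf_k\Big)-\mathbf y\Big\|_2\le\varepsilon. \tag{5}$$

With one degree, $\gamma$ plays no role. With two, it sets the ratio of the weights. For $d=1$, Problem (5) is Problem (1) with the operators $\mathrm D^{k+1}$, up to the boundary conditions.

### B. Representer Theorem

*Theorem 1:* Let $\nu_1,\dots,\nu_M\in L_\infty(\Omega)$, and assume that (5) has a feasible point of finite cost. Then it has a solution whose components are linear combinations of at most $M$ functions $\mathrm D^{-k}\mathbb 1_P$ in total, where each $P$ is an intersection of at most $d$ half-spaces.

The proof, in Appendix A, is the usual Carathéodory argument [6], [17].

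## III. Exact Recovery and Separation

### A. Recovery Theorem

*Assumptions 1:*

- The real functions $\nu_1,\nu_2,\ldots\in\mathcal C_c^\infty(\Omega)$ are *complete*: for every $m$, the closure of their span in the $\mathcal C^m$ norm contains $\mathcal C_c^\infty(U)$.
- The knots of $\mathbf s$ lie in $U$.
- Atoms of $\mathbf s$ with different degrees have different facet hyperplanes.

To satisfy the first item, take $\nu_i=\omega p_i$, where the window $\omega\in\mathcal C_c^\infty(\Omega)$ equals one on $U$. The $p_i$ may be the monomials, the sines and cosines of a Fourier series, or sines and cosines whose frequencies are dense in some open set. In each case, a distribution $z$ that annihilates all the $\nu_i$ satisfies $\omega z=0$, so completeness follows from the Hahn–Banach theorem. The window does not alter the measurements of a signal supported in $U$.

*Theorem 2 (Exact recovery):* Under Assumptions 1, there is a $\gamma_0$ such that, for each $\gamma\ge\gamma_0$, there are $M_0$, $m$, and $C$ with the following properties for all $M\ge M_0$.

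1) If $\mathbf y=\boldsymbol\nu(s)$ and $\varepsilon=0$, then $\mathbf s$ is the unique solution of (5), and $\mathcal R(\mathbf s)=\sum_j\alpha_{k_j}|a_j|$.
2) If $\|\mathbf y-\boldsymbol\nu(s)\|_2\le\varepsilon\le1$, then every solution $\mathbf f$ satisfies

$$\sum_{k\in\mathcal K}\|f_k-s_k\|_{L_1(\Omega)}\le C\varepsilon^{1/m}. \tag{6}$$

The numbers $\gamma_0$, $M_0$, and $m$ depend on the atoms of $\mathbf s$, but not on their amplitudes. If $\mathcal K$ has one element, then every $\gamma$ is allowed.

The proof is in Appendix C. We make the following comments.

- With one degree, the third assumption is void. By Proposition 1, a single parameter-free regularizer then recovers all polyhedral piecewise-constant functions supported in $U$. Another recovers all such CPWL functions.
- For a simple polygon $P\subset U$ without vertical edges, $\|\mathbb 1_P\|_{(0)}$ is twice the number of vertices. The regularizer is a convex extension of this count.
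- For $d=1$ and two degrees, the theorem supplies the guarantee missing for (1). The components are separated exactly when their knots are distinct and the weight of the smoother one is small enough.
- The third assumption cannot simply be dropped, as we explain below.

### B. Degenerate Certificates

Given signs $\sigma_j\in\{\pm1\}$, we measure how far a signed atom is from those of $\mathbf s$ by

$$\theta(k,g,\sigma)=\min\big(\{1\}\cup\{|g-g_j|:\ k_j=k,\ \sigma_j=\sigma\}\big). \tag{7}$$

*Proposition 2:* Suppose that the last two items of Assumptions 1 hold. For all signs $\sigma_j$ and all large $\gamma$, there are $\phi\in\mathcal C_c^\infty(U)$, $c>0$, and $m\ge1$ such that

$$\langle\rho_{k_j,g_j},\phi\rangle=\sigma_j\alpha_{k_j},\qquad\sigma\langle\rho_{k,g},\phi\rangle\le\alpha_k\big(1-c\,\theta(k,g,\sigma)^m\big) \tag{8}$$

for every $j$, every $k\in\mathcal K$, every frame $g$, and both signs $\sigma$.

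The proof is in Appendix B. The usual exponent $m=2$ is impossible in general. To see this, take $d=2$ and $k=0$, and put $V(x)=\int_{x_2}^\infty\phi(x_1,t)\,\mathrm dt$. Slide the knot $v$ of an atom along its edge of slope $a$. The second derivative of $\langle\rho_{0,g},\phi\rangle$ is then $-(\partial_1V+a\,\partial_2V)(v)$, which is affine in $a$. If three atoms share the knot $v$ and their signs alternate with increasing slope, then (8) forces this affine function to vanish.

A similar calculation explains the third assumption. If $\mathbf s$ solves the noiseless problem, finite-dimensional duality yields a $\phi$ that satisfies (8) with $c=0$. For $d=1$, the derivative of $\langle\rho_{k+1,g},\phi\rangle$ with respect to a knot in $U$ is $-\langle\rho_{k,g},\phi\rangle$. These two quantities cannot both be saturated at one point. Hence, a hybrid spline with coinciding knots of consecutive degrees is never a solution.

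## IV. Compressed Sensing of Meshes

### A. The Cost of Unbounded Facets

Theorem 2 does not bound $M_0$. The next result shows that a rich dictionary, although free in terms of sparsity, can be costly in terms of measurements.

*Proposition 3:* Let $d=2$, $\mathcal K=\{0\}$, $0<h\le1/10$, and $\nu_1,\dots,\nu_M\in L_\infty(\Omega)$. Suppose that, for every equilateral triangle $T\subset U$ of side $h$, the function $\mathbb 1_T$ solves (5) with $\mathbf y=\boldsymbol\nu(\mathbb 1_T)$ and $\varepsilon=0$. Then $M\ge c/h$, where $c>0$ is an absolute constant.

The proof is in Appendix D. The obstruction comes from atoms whose facets are much larger than those of the signal. We now remove these atoms.

### B. Localized Dictionary

Let $d\ge2$, $0<h\le1/10$, and $0<\Delta<1$. The surface measure of a $(d-1)$-simplex $S$ is denoted by $\mu_S$.

*Definition 2:* An $(h,\Delta)$-mesh is a finite family of $(d-1)$-simplices in $U$ with the following properties.

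1) Each simplex has diameter at most $h$.
2) Any two faces without a common vertex are at distance at least $\Delta h$. The faces may have any dimension and may belong to the same simplex.
3) If two distinct simplices are within distance $3h$, then each has a vertex at distance at least $\Delta h$ from the hyperplane of the other.

We consider signals $s$ supported in $U$ whose innovation is carried by such a mesh:

$$\mathrm D^{k+1}s=\sum_Sa_S\,\mu_S. \tag{9}$$

This includes the piecewise-constant functions whose jumps lie on the mesh ($k=0$) and the CPWL functions whose creases lie on it ($k=1$).

Let $\|\cdot\|_{[h]}$ be the gauge of the weak\*-closed convex hull of the measures $\pm\mu_T$, where $T\subset\overline U$ ranges over *all* $(d-1)$-simplices of diameter at most $h$. Let $\hat u(\xi)=\int\mathrm e^{-2\pi\mathrm i\xi\cdot x}\mathrm du(x)$. Given the samples of $\hat s$ on a set $\Lambda\subset\mathbb Z^d$, we solve

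$$\min_u\ \|u\|_{[h]}\quad\text{s.t.}\quad\hat u(\xi)=(2\pi\mathrm i\xi_d)^{k+1}\hat s(\xi),\quad\xi\in\Lambda. \tag{10}$$

We say that $s$ is *recovered* if $\mathrm D^{k+1}s$ is the unique solution. The signal then follows by integration.

*Theorem 3:* There are constants $C_1,C_2$ that depend only on $d$ and $\Delta$ such that the following statements hold with $N=\lceil C_1/h\rceil$.

1) If $\Lambda=\{-N,\dots,N\}^d$, then every signal (9) on every $(h,\Delta)$-mesh is recovered.
2) Let $\Lambda$ consist of $M$ independent uniform draws from $\{-N,\dots,N\}^d$, where

$$M\ge C_2\,K\log^2(2K)\log(1/h). \tag{11}$$

Then, with probability at least $1-2\mathrm e^{-M/(C_2K)}$, all signals (9) on all $(h,\Delta)$-meshes with at most $K$ simplices are recovered simultaneously.

The proof is in Appendix E. We add three comments.

- Problem (10) uses $h$ and $k$. It does not use the vertices, the connectivity, or the number of simplices, and the amplitudes need not have random signs.
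- For $k=0$, small $\Delta$, and $K\le ch^{-d}$, the class contains a linear space of dimension $\lfloor K/(d+1)\rfloor$, spanned by indicators of well-separated solid simplices. The first item is therefore optimal up to a constant, and the second up to logarithms, among all linear measurements.
- The third property in Definition 2 is a real restriction. For fixed $\Delta$, it excludes arbitrarily fine triangulations of a smooth surface.

## V. Conclusion

A hybrid dictionary with one operator per shear extends both the representer theorem and the recovery theorem of univariate splines to polyhedral partitions in any dimension. For regular meshes without nearly coplanar neighbors, a localized dictionary attains the sampling rate of compressed sensing. Our constants are not explicit, and we have not studied numerical solvers. It remains open to bound $M_0$ for general partitions and to treat piecewise polynomials that have singularities of several orders on one facet.

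## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1:* The function $\mathrm D^ks$ is a linear combination of indicators of convex polytopes $P\subset U$. Moreover, $s=\mathrm D^{-k}\mathrm D^ks$, because $s$ vanishes for $x_d\le1/8$. It thus suffices to decompose $\mathbb 1_P$. Almost everywhere,

$$\mathbb 1_P(x)=\sum_F\pm\mathbb 1_{F'}(x')\,\mathbb 1_{\{x_d>\ell_F(x')\}}.$$

Here, $F$ ranges over the nonvertical facets, $F$ is the graph of $\ell_F$ over the polytope $F'$, and lower facets carry the plus sign. By induction on $d$, each $\mathbb 1_{F'}$ is a combination of cones with apices in $F'$. The resulting cones in $\mathbb R^d$ have their apices in $F$. ∎

*Proof of Theorem 1:* The indicators of half-spaces form a compact subset of $L_1(\Omega)$, and so do their $d$-fold products. Consider the tuples with one nonzero entry $\pm\alpha_k^{-1}\rho_{k,g}$. Their closure $\mathcal A$ is therefore compact and consists of functions of the stated form. The unit ball of $\mathcal R$ is the closed convex hull of $\mathcal A$. Its image under the measurements is the compact set $\mathcal B=\operatorname{conv}\boldsymbol\nu(\mathcal A)$.

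Let $t\ge0$ be the smallest number such that $t\mathcal B$ meets the constraint ball. If $t=0$, then $\mathbf f=\mathbf 0$ is a solution. Otherwise, a common point lies on the relative boundary of $t\mathcal B$, hence in a face of dimension less than $M$. It is thus a convex combination of at most $M$ points of $t\boldsymbol\nu(\mathcal A)$. ∎

### B. Proof of Proposition 2

We argue by induction on the dimension, so we replace $U$ by an arbitrary open set $\mathcal U\subset\Omega_d$. A *configuration* is a finite family $(k_j,g_j,\sigma_j)$ with distinct pairs $(k_j,g_j)$, knots in $\mathcal U$, and one degree per facet hyperplane. In dimension zero, there is one frame, its cone is a point of unit mass, and the degree is zero.

Write $g=(g',\ell)$ with $\ell=\ell_d$. A facet hyperplane $H$ is the graph of some $\ell_H$ and has a degree $k_H$. We put $t_H=x_d-\ell_H(x')$. The *trace* on $H$ consists of the pairs $(g_j',\sigma_j)$ such that $g_j=(g_j',\ell_H)$. It is a configuration of degree zero in

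$$\mathcal U_H=\{x':(x',\ell_H(x'))\in\mathcal U\}.$$

For $V\in\mathcal C_c^\infty(\Omega)$, integration by parts gives

$$\langle\rho_{k,g},(-\mathrm D)^{k+1}V\rangle=\Gamma_V(g',\ell):=\int_{O_{g'}}V(x',\ell(x'))\,\mathrm dx'. \tag{12}$$

A nonzero affine function on $\Omega_{d-1}$ satisfies the elementary bounds

$$|\ell(x')|\le d|\ell|,\qquad\operatorname{vol}\{x':|\ell(x')|\le\tau|\ell|\}\le C\tau. \tag{13}$$

*1) Probes:*

*Lemma 1:* Let $g_1,\dots,g_J$ be distinct frames with knots in $\mathcal U$, and let $Z$ be a finite union of hyperplanes. After renumbering, there are probability densities $b_j\in\mathcal C_c^\infty(\mathcal U\setminus Z)$ and $r>0$ with the following property. If $|g-g_i|\le r$, then $O_g$ contains $\operatorname{supp}b_i$ and is disjoint from $\operatorname{supp}b_j$ for all $j<i$.

*Proof:* We claim that, for every $\tau>0$, some cone has a point within $\tau$ of its apex that lies outside the closures of the other cones. This is trivial in dimension zero. In dimension $d$, apply the claim to the distinct truncations $g_j'$. This gives a truncation $g'$ and an open set of suitable points $x'$. Choose $x'$ so that the last entries $\ell$ of the frames with truncation $g'$ take distinct values at $x'$. Then take $x_d$ slightly above the smallest value.

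Number the selected frame first, and place $b_1$ in a small ball off $Z$ near that point. Remove the frame and repeat. The required inclusions persist under small changes of the frames. ∎

*2) Local Wells:*

*Lemma 2:* Consider a configuration and a product $P$ of nonzero affine functions. There are $\psi\in\mathcal C_c^\infty(\mathcal U)$, $m\ge1$, $c>0$, and $r\in(0,1)$ such that $\phi=P\psi$ satisfies

$$\langle\rho_{k_j,g_j},\phi\rangle=0,\qquad\sigma_j\langle\rho_{k_j,g},\phi\rangle\ge c|g-g_j|^m\quad\text{for }|g-g_j|\le r. \tag{14}$$

*Proof:* In dimension zero, take $\psi=0$. In dimension $d$, let $P_0(x')$ be the product of the factors of $P$ that do not depend on $x_d$. Let $\mathcal H$ consist of the facet hyperplanes and the zero sets of the other factors. Choose an even $p\ge\deg P+n+1$ and put $q=p+n$. For each facet hyperplane $H$, define

$$\Pi_H=\prod_{H'\in\mathcal H\setminus\{H\}}t_{H'}^q,\qquad\pi_H(x')=\Pi_H(x',\ell_H(x')),\qquad E_H=\pi_H^q-(\pi_H-\Pi_H)^q.$$

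Then $\pi_H$ is a product of nonzero affine functions, $\Pi_H$ divides $E_H$, and $t_H^q$ divides $E_H-\pi_H^q$.

By induction, the trace on $H$ has a function $\phi_H'=P_0\pi_H^q\psi_H$ that satisfies (14), with some exponent $m'$. Take probes $b_j$ for this trace, supported off the zeros of $P_0\pi_H$. Let $\zeta\in\mathcal C_c^\infty(\mathbb R)$ equal one near zero. With $k=k_H$ and constants $A_j>0$, set

$$V_H=\zeta(t_H)\,\frac{(-t_H)^{n-k}}{(n-k)!}\Big(P_0\psi_HE_H+t_H^p\sum_j\sigma_jA_jb_j\Big), \tag{15}$$

and let $\phi=(-\mathrm D)^{n+1}\sum_HV_H$. We take the support of $\zeta$ so small that $V_H\in\mathcal C_c^\infty(\mathcal U)$ and that the probe terms vanish near the other hyperplanes of $\mathcal H$.

We first check that $P$ divides $\phi$. Consider the first term of (15). After $n+1$ derivatives in $x_d$, it is still divisible by $P_0\prod_{H'\ne H}t_{H'}^{q-n-1}$. The part in which $\zeta$ is not differentiated has a polynomial factor that is also divisible by $t_H^{q-n-1}$. The remaining parts vanish near $H$. The differentiated probe terms are divisible by $t_H^{p-n-1}$, and no other factor of $P$ vanishes on their supports. Since $q\ge p\ge\deg P+n+1$, the quotient $\phi/P$ is smooth.

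Now let $g=(g',\ell)$ be close to $g_i=(g_i',\ell_H)$, and put $\delta=\ell-\ell_H$. We use (12) with $V=(-\mathrm D)^{n-k_H}\sum_{H'}V_{H'}$. On the graph of $\ell$, the first terms of (15) add up to $\phi_H'+O(|\delta|^p)$, with a constant independent of the $A_j$. The probe terms give a fixed positive multiple of $\delta(x')^p\sum_j\sigma_jA_jb_j$, where only the probes of $H$ appear. Since $p$ is even, $\int b_i\delta^p\ge c|\delta|^p$. Lemma 1 then gives

$$\sigma_i\langle\rho_{k_H,g},\phi\rangle\ge c|g'-g_i'|^{m'}+\Big(cA_i-C\sum_{j>i}A_j-C\Big)|\delta|^p.$$

Choose the $A_i$ in decreasing order of $i$ so that each parenthesis is at least one. The left-hand side vanishes at $g=g_i$, so (14) follows. ∎

*3) Global Plateaus:*

*Lemma 3:* Consider a configuration, a finite union $Z$ of hyperplanes, and $r\in(0,1)$. For all large $\gamma$, there are $\phi\in\mathcal C_c^\infty(\mathcal U\setminus Z)$ and $c\in(0,1]$ such that

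- $\langle\rho_{k_j,g_j},\phi\rangle=\sigma_j\alpha_{k_j}$ for all $j$;
- $|\langle\rho_{k,g},\phi\rangle|\le\alpha_k$ for all $k$ and $g$;
- $\sigma\langle\rho_{k,g},\phi\rangle\le(1-c)\alpha_k$ whenever $\theta(k,g,\sigma)>r$.

*Proof:* With a single degree, we may rescale $\phi$ so that the weight is one. In dimension zero, we then take $\phi=\sigma_1$.

*Step 1: One hyperplane.* Fix a facet hyperplane $H$. Let $Z_H$ be the set of $x'$ for which $(x',\ell_H(x'))$ lies on another facet hyperplane or on a hyperplane of $Z$ other than $H$. Take probes $b_1,\dots,b_J$ for the trace on $H$, supported off $Z_H$. We may decrease $r$ so that Lemma 1 holds with this radius for every $H$.

By induction, the trace has a plateau function $\phi'\in\mathcal C_c^\infty(\mathcal U_H\setminus Z_H)$ with weight one and margin $c_0$. We call $(g',\sigma)$ *near* if $|g'-g_i'|\le r$ and $\sigma=\sigma_i$ for some $i$.

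Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$, and one outside $[-2,2]$. Put $\beta_j=c_05^{-j}$ and $\tau_j=\tau^{J+1-j}$. By (13), we can choose $\tau\in(0,1)$ so small that

$$|\ell|\ge\tau_{i+1}/d\quad\Longrightarrow\quad\int b_i\,\chi(\ell/\tau_i)\ge1/2.$$

Define

$$X(x',t)=\phi'(x')-\sum_{j=1}^J\sigma_j\beta_jb_j(x')\chi(t/\tau_j). \tag{16}$$

If $(g',\sigma)$ is not near, then $\sigma\Gamma_X(g',\ell)\le1-c_0+c_0/4$. If $|g'-g_i'|\le r$, then Lemma 1 gives

$$\sigma_i\Gamma_X(g',\ell)\le1-\beta_i\int b_i\,\chi(\ell/\tau_i)+\sum_{j>i}\beta_j\int b_j\,\chi(\ell/\tau_j). \tag{17}$$

For $|\ell|\le\tau_{i+1}/d$, the last sum vanishes. Otherwise, the right-hand side is at most $1-\beta_i/2+\beta_i/4$. Hence $|\Gamma_X|\le1$ everywhere. Moreover, with $c_1=\beta_J/4$, we have $\sigma\Gamma_X\le1-c_1$ if $|\ell|>1$ or if $(g',\sigma)$ is not near.

*Step 2: Compact support.* Let $\Psi(t)=1-\chi(\eta\log(1+t^2))$. This function is compactly supported, and it equals one on $[-d,d]$ for small $\eta>0$. It also satisfies $|\Psi(t)-\Psi(\tilde t)|\le C\eta\,\big|\log|t/\tilde t|\big|$. By (13), the integral of $\big|\log(|\ell(x')|/|\ell|)\big|$ over $\Omega_{d-1}$ is bounded uniformly in $\ell\ne0$. Therefore,

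$$|\Gamma_{X\Psi}(g',\ell)-\Psi(|\ell|)\,\Gamma_X(g',\ell)|\le C\eta.$$

We fix $\eta$ so that $C\eta\le c_1/4$.

Next, take $\zeta_i\in\mathcal C_c^\infty((1,2))$ with $\int\zeta_i(t)t^{i'}\mathrm dt=\delta_{ii'}$ for $0\le i,i'<n$, and set

$$W_H(x',t)=X(x',t)\Psi(t)-\sum_{i<n}L^{-i-1}\zeta_i(t/L)\int X(x',v)\Psi(v)v^i\,\mathrm dv.$$

For large $L$, the correction vanishes for $|t|\le d$ and is bounded by $c_1/4$. Thus, $\Gamma_{W_H}=\Gamma_X$ for $|\ell|\le1$, and $|\Gamma_{W_H}|\le1-c_1/2$ for $|\ell|>1$. In summary:

- $\Gamma_{W_H}(g_j',0)=\sigma_j$ and $|\Gamma_{W_H}|\le1$;
- $\sigma\Gamma_{W_H}(g',\ell)\le1-c_1/2$ unless $(g',\sigma)$ is near;
- $W_H$ is independent of $t$ near $t=0$ and has $n$ successive compactly supported primitives in $t$.

*Step 3: Assembly.* Put $w_k=\gamma^{-2(n+1-k)}$ and $\phi=\sum_H\phi_H$, where, with $k=k_H$,

$$\phi_H=\alpha_k(-\mathrm D)^{k+1}\big[W_H(x',t_H/w_k)\big].$$

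The function $\phi_H$ vanishes near $H$. As $\gamma\to\infty$, its support approaches a compact subset of $H\cap\mathcal U$ that avoids all the other hyperplanes involved. Hence $\phi\in\mathcal C_c^\infty(\mathcal U\setminus Z)$ for large $\gamma$.

For $k'\in\mathcal K$, let $Y=(-\partial_t)^{k-k'}W_H$, where negative powers denote the compactly supported primitives. Since $\alpha_kw_k^{k'-k}/\alpha_{k'}=\gamma^{-(k-k')^2}$, identity (12) gives

$$\alpha_{k'}^{-1}\langle\rho_{k',g},\phi_H\rangle=\gamma^{-(k-k')^2}\,\Gamma_Y\big(g',(\ell-\ell_H)/w_k\big). \tag{18}$$

Fix a small $r_1\le r$, independent of $\gamma$. Suppose first that $|\ell-\ell_H|\le r_1$ for some $H$. For large $\gamma$, the terms (18) of the other hyperplanes then vanish, because of their supports. If $k'=k_H$, the required bounds follow from Step 2. If $k'\ne k_H$, then (18) is $O(1/\gamma)$.

Suppose instead that $|\ell-\ell_H|>r_1$ for all $H$. Each term is then $O(1/\gamma)$ when the degrees differ, and $O(w_k/r_1)$ by (13) when they agree. For large $\gamma$, the sum is at most $1/2$ in absolute value. ∎

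*4) Conclusion:* Take $\phi_1$ and $r$ from Lemma 2 with $P=1$. Then take $\phi_2$ from Lemma 3 with this $r$, and put $\phi=\phi_2-\eta\phi_1$. Where $\theta\le r$, inequality (8) follows from (14) and the bound $|\langle\rho_{k,g},\phi_2\rangle|\le\alpha_k$. Elsewhere, it holds for small $\eta>0$, because the atoms are uniformly bounded. ∎

### C. Proof of Theorem 2

*1) A Certificate From Finitely Many Measurements:* The adjoint of $\mathrm D^{-1}$ maps $\varphi$ to

$$\int_{x_d}^1\Big(\varphi(x',t)-\phi_0(t)\int_0^1\varphi(x',v)\,\mathrm dv\Big)\mathrm dt.$$

It preserves $\mathcal C_c^\infty(\Omega)$ and is bounded in every $\mathcal C^m$ norm. Also, $O_g$ is the image of the positive orthant under a volume-preserving affine map that depends smoothly on $g$. Hence, for $\varphi\in\mathcal C_c^\infty(\Omega)$, the derivatives of $g\mapsto\langle\rho_{k,g},\varphi\rangle$ up to order $m$ are locally bounded by $C\|\varphi\|_{\mathcal C^m}$.

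Let $\mathrm J\varphi$ list the derivatives of order less than $m$ at all the $(k_j,g_j)$. Let $E$ be the span of all the $\nu_i$, and take $\phi$ from Proposition 2. By completeness, there are $\varphi_i\in E$ that converge to $\phi$ in $\mathcal C^m$. The space $\mathrm J(E)$ is finite-dimensional, so it contains $\mathrm J\phi$. With a linear right inverse $\mathrm J^\dagger:\mathrm J(E)\to E$, put

$$\tilde\varphi_i=\varphi_i+\mathrm J^\dagger\mathrm J(\phi-\varphi_i).$$

These functions converge to $\phi$ in $\mathcal C^m$ and satisfy $\mathrm J\tilde\varphi_i=\mathrm J\phi$. Taylor's formula, together with the boundedness of the atoms where $\theta=1$, gives

$$|\langle\rho_{k,g},\tilde\varphi_i-\phi\rangle|\le C\|\tilde\varphi_i-\phi\|_{\mathcal C^m}\,\theta(k,g,\sigma)^m.$$

For large $i$, the function $\tilde\varphi_i$ thus satisfies (8) with $c/2$.

There are finitely many sign patterns. We can therefore choose $\gamma_0$, and then $M_0$ and $m$, so that each pattern has a certificate in the span of $\nu_1,\dots,\nu_{M_0}$. In particular, $\boldsymbol\nu(\sum_j\tilde a_j\rho_{k_j,g_j})=\mathbf 0$ implies that $\sum_j\alpha_{k_j}|\tilde a_j|=0$. The measurements are thus injective on the amplitudes.

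*2) Error Bound:* We use only the first $M_0$ measurements. Let $\phi$ be the certificate for $\sigma_j=\operatorname{sign}a_j$, and put $A=\sum_j\alpha_{k_j}|a_j|$. Then $A=\langle s,\phi\rangle\le\mathcal R(\mathbf s)\le A$.

Let $\mathbf f$ be a finite combination of signed, normalized atoms $\sigma\alpha_k^{-1}\rho_{k,g}$ with weights $q_i\ge0$, where $\sum_iq_i\le A$. Let $\theta_i$ be the values of (7) at these atoms. Put $f=\sum_kf_k$ and $e=\|\boldsymbol\nu(f-s)\|_2$. By (8),

$$c\sum_iq_i\theta_i^m\le\sum_iq_i-\langle f,\phi\rangle\le\langle s-f,\phi\rangle\le Ce.$$

Hölder's inequality gives $\sum_iq_i\theta_i\le Ce^{1/m}$.

Delete the atoms with $\theta_i=1$, and replace each of the others by an atom of $\mathbf s$ that attains the minimum in (7). The map $g\mapsto\rho_{k,g}$ is bounded and Lipschitz in $L_1(\Omega)$, so this changes $\mathbf f$ by at most $Ce^{1/m}$. Injectivity on the amplitudes then yields

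$$\sum_k\|f_k-s_k\|_{L_1(\Omega)}\le C(e+e^{1/m}). \tag{19}$$

By continuity, (19) holds for all $\mathbf f$ with $\mathcal R(\mathbf f)\le A$. Since $\mathbf s$ is feasible, every solution of (5) is such an $\mathbf f$, with $e\le2\varepsilon$. Solutions exist by Theorem 1, and both claims follow. ∎

### D. Proof of Proposition 3

We use Fourier averaging as in discrepancy theory [25]. By finite-dimensional duality, each triangle $T$ has a function $\phi_T$ in the span of the $\nu_i$ such that

$$|\langle\mathbb 1_{O_g},\phi_T\rangle|\le1\ \text{ for all }g,\qquad\langle\mathbb 1_T,\phi_T\rangle=\|\mathbb 1_T\|_{(0)}\ge\|\mathbb 1_T\|_\infty=1.$$

Let $\phi$ be one of these functions, extended by zero. For a unit vector $e$ with $e_2>0$, every half-plane $\{x\cdot e>p\}$ coincides with a cone $O_g$ in $\Omega$. The function $F(p)=\int_{x\cdot e>p}\phi$ is therefore bounded by one. Its derivative is supported in $[-2,2]$, so $\|F'\|_{H^{-1}(\mathbb R)}\le C$. The Fourier transform of $-F'$ is $r\mapsto\hat\phi(re)$. Integration over $e$ gives

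$$\int_{\mathbb R^2}\frac{|\hat\phi(\xi)|^2}{\|\xi\|(1+\|\xi\|^2)}\,\mathrm d\xi\le C. \tag{20}$$

Let $t_1,t_2,t_3$ be the unit directions of the edges of $T$. The divergence theorem gives

$$|\hat{\mathbb 1}_T(\xi)|\le C\|\xi\|^{-1}\sum_i\min(h,|\xi\cdot t_i|^{-1}).$$

The average of $|\hat{\mathbb 1}_T(\xi)|^2$ over rotations is thus at most $Ch\|\xi\|^{-3}$. It is also at most $h^4$. Now draw $T$ with a uniform orientation and a uniform center in $[1/3,2/3]^2$. Plancherel's identity and (20) give $\mathbb E\langle\mathbb 1_T,\phi\rangle^2\le Ch$.

The continuous functions $T\mapsto\langle\mathbb 1_T,\nu_i\rangle$ span a space of dimension at most $M$. Let $(u_i)$ be an orthonormal basis of this space for the above distribution. For each $T$ in its support, the Cauchy–Schwarz inequality gives

$$1\le\langle\mathbb 1_T,\phi_T\rangle^2\le Ch\sum_iu_i(T)^2.$$

Taking expectations yields $1\le ChM$. ∎

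### E. Proof of Theorem 3

We rescale so that $h=1$; the cube $\Omega$ then has side $L=1/h$. All constants depend only on $d$ and $\Delta$. A smooth function is *tame* if it is supported within distance one of the mesh and each of its derivatives is bounded by such a constant.

*1) Geometry:* Suppose that $\sum_vc_v=0$, and that the vertices with $c_v>0$ and those with $c_v<0$ each span a face. Property 2 of Definition 2 gives

$$\Big\|\sum_vc_vv\Big\|\ge\Delta\sum_v\max(c_v,0).$$

It follows that every altitude of a face is at least $\Delta$. It also follows that the barycenter of a face $F$ is at distance at least $\Delta/d$ from every face that does not contain $F$. Since the vertices are $\Delta$-separated, each simplex has a bounded number of *neighbors*, by which we mean other simplices within distance three. Let $n_0$ be such a bound.

For two simplices, let $|T-S|$ be the largest distance between matched vertices, minimized over matchings. Let $\sigma_S$ be the sign of $a_S$, chosen arbitrarily if $a_S=0$. Put

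$$\theta(T,\sigma)=\min\big(\{1\}\cup\{|T-S|:\sigma_S=\sigma\}\big).$$

*2) Certificate:*

*Lemma 4:* There are $m=m(d,\Delta)\ge2$ and a tame $V$ such that, for every $S$ in the mesh, every $T$ in the dictionary, and both signs $\sigma$,

$$\langle\mu_S,V\rangle=\sigma_S,\qquad\sigma\langle\mu_T,V\rangle\le1-c\,\theta(T,\sigma)^m. \tag{21}$$

*Proof:* Let $t_S$ be the signed distance to the hyperplane $H_S$ of $S$. For fixed $S$, use the coordinates $(y,t_S)$ with $y\in H_S$. Let $\Pi$ be the product of $t_{S'}^2$ over the neighbors $S'$, and put $\pi(y)=\Pi(y,0)$. Let $\lambda_1,\dots,\lambda_d$ be the barycentric coordinates of $S$.

By Property 3, each $|t_{S'}|$ reaches $\Delta$ on $S$. Let $E\subset H_S$ lie within distance one of $S$. We remove from $E$ the slabs on which some $|t_{S'}|$ or $|\lambda_i|$ is below $c\operatorname{vol}E$. As in (13), half of the volume remains. Therefore,

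$$\int_E|\lambda_i|\,\pi^2\ge c\,(\operatorname{vol}E)^{4n_0+2}. \tag{22}$$

*Step 1: A profile in $H_S$.* Let $B_i$ be a ball of small fixed radius around the barycenter of the face $\{\lambda_i=0\}$ of $S$. Let $\zeta_i\ge0$ be a bump that equals one on $B_i$. We take it supported within distance $1/2$ of $S$, in the region where the other $\lambda_j$ are positive. Let $\zeta_0\ge0$ be a bump inside $S$ that equals one on a ball of fixed radius. Put

$$b=A\zeta_0+\eta\sum_{i=1}^d\zeta_i\lambda_i,\qquad a=b\pi^2.$$

Choose $\eta>0$ so that $\eta\int\sum_i\zeta_i|\lambda_i|\pi^2\le1/2$. Then choose $A\ge0$ so that $\int_Sa=1$; by (22), $A\le C$. We have $a\ge0$ on $S$, $a\le0$ off $S$, and $\int_{H_S\setminus S}|a|\le1/2$.

We claim that every simplex $T'\subset H_S$ satisfies

$$\int_{S\triangle T'}|a|\ge c\min(1,|T'-S|)^m,\qquad m=(d-1)(4n_0+2). \tag{23}$$

Let $v=\max_i\operatorname{vol}((S\triangle T')\cap B_i)$. By (22), it suffices to show that $|T'-S|\le Cv^{1/(d-1)}$ when $v$ is small.

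Let $\tau$ be a small radius for which balls in $H_S$ have volume greater than $v$. Every point of the half-ball $B_i\cap S$ is then within $C\tau$ of $T'$. Also, some point within $C\tau$ of the center of $B_i$ lies outside $T'$. That point violates one of the $d$ inequalities $\tilde\lambda\ge0$ that define $T'$, which we normalize by $\|\nabla\tilde\lambda\|=1$. Thus, $\tilde\lambda\le C\tau$ at the center and $\tilde\lambda\ge-C\tau$ on the half-ball. This forces $\tilde\lambda$ to be within $C\tau$ of $\lambda_i/\|\nabla\lambda_i\|$ near $S$.

For small $\tau$, distinct indices $i$ give distinct inequalities, so all $d$ inequalities of $T'$ arise in this way. Hence $|T'-S|\le C\tau$, which proves (23).

*Step 2: Extension.* Let $\Psi(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$, and $\Psi(t)=0$ otherwise. Then $1-\Psi(t)\ge\min(1,t^2)$. For a small $w>0$, put

$$V_S=b(y)\big(\pi^2-(\pi-\Pi)^2\big)\Psi(t_S/w),\qquad V=\sum_S\sigma_SV_S.$$

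With constants independent of $w$, we have $V_S=(a+O(t_S^2))\Psi(t_S/w)$, and $|V_S|\le Ct_{S'}^2$ for each neighbor $S'$.

Fix $T$. Only the simplices $S$ within distance one of $T$ contribute to $\langle\mu_T,V\rangle$, and these are neighbors of each other. For each of them, let $\delta_S$ be the maximum of $|t_S|$ over the points of $H_T$ within distance one of $T$. If all $\delta_S\ge\sqrt w$, then the slab bound gives $|\langle\mu_T,V\rangle|\le C\sqrt w\le1/2$.

Otherwise, $\delta=\delta_S<\sqrt w$ for some $S$, and the other simplices contribute $O(\delta^2)$. The hyperplane $H_T$ is the graph over $H_S$ of an affine function $\ell$ whose size near $S$ is comparable to $\delta$. Its area element is $1+O(\delta^2)$. With $T'$ the projection of $T$, we obtain

$$\begin{aligned}\sigma_S\langle\mu_T,V\rangle&=\int_{T'}a\,\Psi(\ell/w)+O(\delta^2)\\&=1-\int_Sa\,\big(1-\Psi(\ell/w)\big)-\int_{S\triangle T'}|a|\,\Psi(\ell/w)+O(\delta^2).\end{aligned} \tag{24}$$

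For $T=S$, this equals one. The first line is at least $-1/2-Cw$, which settles the sign $\sigma=-\sigma_S$.

Since $a$ is a bounded probability density on $S$, the first integral in the second line is at least $c\min(1,\delta^2/w^2)$. We have $\delta^2\le w\min(1,\delta^2/w^2)$, so half of this integral absorbs the error term once $w$ is a small enough constant. If $\delta/w$ exceeds a small constant, (21) follows at once. If not, then $\Psi(\ell/w)\ge1/2$ on the support of $a$, and (21) follows from (23) and $|T-S|\le|T'-S|+\delta$. ∎

*3) Tangent Space:* For a compactly supported distribution $z$, put

$$\|z\|_{-m}=\sup\{\langle z,\varphi\rangle:\|\varphi\|_{\mathcal C^m(\mathbb R^d)}\le1\}.$$

Let $\mathcal T$ be the space of the distributions

$$\varphi\mapsto\sum_S\sum_{|\beta|<m}\int_Sp_{S,\beta}\,\partial^\beta\varphi,$$

where the $p_{S,\beta}$ are polynomials of degree less than $m$.

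*Lemma 5:* For every $z\in\mathcal T$, there is a tame $\varphi$ with $\|z\|_{-m}\le\langle z,\varphi\rangle$.

*Proof:* We remove the tangential derivatives by repeated use of the divergence theorem. This gives

$$\langle z,\varphi\rangle=\sum_F\sum_{|\beta|<m}\int_Fp_{F,\beta}(y)\,\partial_t^\beta\varphi(y,0)\,\mathrm dy.$$

Here, $F$ ranges over the faces of all dimensions, $(y,t)$ are tangential and normal coordinates for $F$, and $\deg p_{F,\beta}<m$. With $N_F^2=\sum_\beta\|p_{F,\beta}\|_{L_2(F)}^2$, we have $\|z\|_{-m}\le C\sum_FN_F$.

Set $\varphi_F=0$ if $N_F=0$. Otherwise, set

$$\varphi_F=N_F^{-1}\zeta_F\sum_\beta p_{F,\beta}(y)\,t^\beta/\beta!.$$

The bump $\zeta_F\ge0$ has a fixed shape, is independent of $t$ near $t=0$, and is supported within $\Delta/(2d)$ of the barycenter of $F$. Its support meets only faces that contain $F$. The equivalence of norms on polynomials therefore gives

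$$\langle z,\varphi_F\rangle\ge cN_F-C\sum_{F'\supsetneq F}N_{F'}.$$

A face has fewer than $2^d$ proper subfaces. For a large constant $A$, the tame function $\sum_FA^{\dim F}\varphi_F$ thus has a pairing with $z$ of at least $c\sum_FN_F$. A constant multiple of it proves the claim. ∎

*4) Descent Directions:* Let $u_0=\sum_Sa_S\mu_S$. Let $u$ satisfy $\|u\|_{[h]}\le\sum_S|a_S|$, and put $z=u-u_0$. Suppose first that $u=\sum_iq_i\sigma_i\mu_{T_i}$ is a finite sum with $q_i\ge0$ and $\sum_iq_i\le\sum_S|a_S|$. By (21),

$$c\sum_iq_i\,\theta(T_i,\sigma_i)^m\le|\langle z,V\rangle|.$$

If $|T-S|<1$, we parametrize $T$ affinely by $S$ and apply Taylor's formula to the test function. This shows that $\mu_T$ is within $C|T-S|^m$ of $\mathcal T$ in the norm $\|\cdot\|_{-m}$. In all cases, $\|\mu_T\|_{-m}\le C$. Hence $z=z_0+z_1$ with $z_0\in\mathcal T$ and $\|z_1\|_{-m}\le C|\langle z,V\rangle|$. Lemma 5, applied to $z_0$, gives

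$$\|z\|_{-m}\le C\sup_{\varphi\in\mathcal F}\langle z,\varphi\rangle, \tag{25}$$

where $\mathcal F$ consists of the smooth $\varphi$ supported within distance one of the mesh with $\|\varphi\|_{\mathcal C^{m+1}}\le1$.

By the Arzelà–Ascoli theorem, bounded weak\*-convergent sequences of measures on a compact set converge in $\|\cdot\|_{-m}$. Thus, (25) holds for every $u$ with $\|u\|_{[h]}\le\sum_S|a_S|$.

*5) Sampling:* Let $\kappa$ be a real, even Schwartz function with unit integral and spectrum in $(-1,1)^d$. Put $B=N/L\in[C_1,C_1+1]$ and $\kappa_B=B^d\kappa(B\,\cdot)$. We extend $z$ and each $\varphi\in\mathcal F$ periodically, with period $L$. Then $Z=\kappa_B*z$ is a trigonometric polynomial of degree at most $N$ in each variable.

For $\varphi\in\mathcal F$, we have $\|\varphi-\kappa_B*\varphi\|_{\mathcal C^m}\le C/B$. If the mesh has at most $K$ simplices, we also have $\|\varphi\|_{L_2}\le C\sqrt K$ over one period. We fix $C_1$ so large that the error term can be absorbed into the left-hand side of (25). This gives

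$$\|z\|_{-m}\le C\sqrt K\,\|Z\|_{L_2([0,L]^d)}. \tag{26}$$

Let $\mathbf z$ be the vector of samples of $Z$ on the grid of step $L/(2N+1)$. Its norm $\|\mathbf z\|_2$ is comparable to $\|Z\|_{L_2}$. Its norm $\|\mathbf z\|_1$ is the pairing of $z$ with a signed sum of lattice translates of $\kappa_B$, and this sum has a bounded $\mathcal C^m$ norm. Therefore,

$$\|\mathbf z\|_1\le C\|z\|_{-m}\le C'\sqrt K\,\|\mathbf z\|_2. \tag{27}$$

In particular, $\mathbf z=\mathbf 0$ implies that $z=0$.

Now suppose that $u$ is also feasible for (10). The discrete Fourier transform of $\mathbf z$ at $\xi$ is a multiple of the corresponding Fourier coefficient of $z$, so it vanishes on $\Lambda$. If $\Lambda$ is the full cube, then $\mathbf z=\mathbf 0$. Since $u_0$ is feasible and $\|u_0\|_{[h]}\le\sum_S|a_S|$, this proves the first item.

For the second item, we use the following case of [24, Theorem 1.1]. Let $X_1,\dots,X_M$ be independent copies of a random vector in $\mathbb C^{N'}$ whose entries are bounded by one and whose second-moment matrix is the identity. Let $r\ge1$ and $M\ge Cr\log^2(2r)\log(\mathrm eN')$. Then, with probability at least $1-2\mathrm e^{-cM/r}$,

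$$\frac1M\sum_{i=1}^M|\langle\mathbf z,X_i\rangle|^2\ge\frac12\|\mathbf z\|_2^2\quad\text{for all }\mathbf z\text{ with }\|\mathbf z\|_1\le\sqrt r\,\|\mathbf z\|_2.$$

We apply this to random rows of the discrete Fourier matrix, with $N'=(2N+1)^d$ and $r=\max(1,C')^2K$. Condition (11) ensures that $M$ is large enough, and the event does not depend on the mesh. On this event, (27) and the vanishing of the samples force $\mathbf z=\mathbf 0$. Hence $u=u_0$. ∎
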